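# Per-Slot Edge Service Placement with Hop-Distance Delays: A Θ(log M) Approximation Threshold under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service placement framework of Ouyang, Zhou and Chen assigns $N$ users to $M$ edge nodes in every time slot, and each node shares its CPU equally among its users. We study how well this per-slot problem can be approximated when delays and migration charges are proportional to hop distance, with user-specific coefficients. We prove that a ratio of $c_0\log\log N$ is NP-hard for some constant $c_0>0$, even with identical nodes and free migration. Under the randomized Exponential Time Hypothesis (ETH), no quasi-polynomial-time algorithm has ratio $o(\log M)$ when the number of users is unrestricted. We match this bound with a randomized algorithm of expected ratio $O(\log M)$ for arbitrary workloads. It runs in polynomial time if the node capacities are within a polynomial factor of one another, and in quasi-polynomial time in general.

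## I. Introduction

In mobile edge computing (MEC), the service of each user runs on a small node in the access network and is relocated as the user travels. Ouyang, Zhou and Chen [1] turn this control task into a sequence of per-slot placement problems, and state their long-term bounds in terms of the accuracy of the per-slot solver. They propose two solvers. Markov approximation has a bounded additive error once its chain is stationary. Best response update has a ratio $\mu$ whose bound depends on the workloads, capacities and delays of the instance.

One might expect a better solver to make $\mu$ an absolute constant. With equal workloads the problem is a minimum-cost flow. Moreover, hop distances obey the triangle inequality, which yields constant ratios for many location problems.

Unequal workloads, however, create conflicts. On a node of unit capacity, one user of workload $1$ has latency $1$. A crowd of $n$ users of workload $n^{-2}$ also has total latency $1$. If they all share a node, their total latency exceeds $n$. Each node must therefore specialize in a crowd size, and every user needs a suitably specialized node nearby.

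In this paper we show that these conflicts rule out every constant ratio, and we determine the best ratio as a function of $M$.

- **Lower bound (Theorem 1).** It is NP-hard to beat a ratio of order $\log\log N$, or of order $\log\log r$ when the workloads are within a large fixed factor $r$. Under randomized ETH, the ratio must be of order at least $\log M$. These bounds hold for identical nodes in networks of maximum degree four.
- **Upper bound (Theorem 2).** An expected ratio of $O(\log M)$ is achievable in time polynomial in the input size and in the ratio of the largest to the smallest capacity. For arbitrary capacities the time is quasi-polynomial.

The hard instances use widely varying per-hop delays. Those giving the $\log M$ bound also have up to about $2^{M^{\varepsilon}}$ users, for a small constant $\varepsilon$. When $N$ is polynomial in $M$, our bounds leave a gap between $\log\log M$ and $\log M$.

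Section II discusses earlier work and Section III fixes the model. Sections IV and V describe the hard instances and the algorithm. Section VI states the resulting bounds, and Section VII concludes. The deferred proofs are in the appendices.

## II. Related Work

One line of work studies the social optimum of congestion games. The NP-hardness claim in [1] refers to Blumrosen and Dobzinski [2]. Chakrabarty et al. [3] show that general player-specific costs admit no approximation at all. Hardness for general costs does not carry over to our setting, where congestion is linear and a user who cannot use one node can travel a little farther to another.

A second line treats parts of our objective. Load-distance balancing [4] adds network distance to a congestion delay that is common to all users of a server. Its average-delay version is polynomially solvable for convex delays. Berenbrink et al. [5] study a social cost equal to our computing term, without distances. Closest to our model, Li and Ma [6] combine unequal workloads with user-specific assignment costs, and bound the price of anarchy in terms of the workload ratio and the number of servers. Their bounds concern equilibria, whereas our lower bound applies to all efficient algorithms. We know of no earlier superconstant hardness result for the hop-distance problem, and of no efficient algorithm whose ratio depends only on $M$.

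Our proofs use Feige's bounded-occurrence gap problem [7] and the tree embedding of Fakcharoenphol, Rao and Talwar [8]. Tree embedding followed by dynamic programming was applied to min-sum clustering and balanced $k$-median in [9], [10]. Geometric rounding of table indices, and reuse of labels through a coloring of a graph power, are standard devices. The new ingredients are an encoding of labels by crowd sizes, and a small family of price curves that describes which users leave each subtree.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $F_i$, $R_k$ | Capacity of node $i$, workload of user $k$ |
| $u_k$, $w_k$ | Access node and per-hop delay of user $k$ |
| $o_k$, $q_k$ | Previous host and per-hop migration charge of user $k$ |
| $N_i$, $W_i$ | Number and total workload of the users placed on $i$ |
| $r$, $\varphi$ | $\max R_k/\min R_k$ and $\max F_i/\min F_i$ |

## III. System Model and Problem Formulation

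### A. Service Placement Model

The $M\ge2$ MEC nodes form a connected graph with hop distance $d$. Capacities and workloads are positive, and $w_k,q_k\ge0$. A placement $c$ gives each user $k$ a node $c_k$, where its computing delay is $R_kN_{c_k}/F_{c_k}$. The total computing delay is
$$D(c)=\sum_i N_iW_i/F_i .$$
The per-slot problem is
$$\mathcal P:\quad \min_c\; U(c)=D(c)+\sum_k\big[w_k\,d(u_k,c_k)+q_k\,d(o_k,c_k)\big].$$

This is the objective of problem $\mathcal P2$ in [1], divided by the control parameter $V$, with the queue backlog absorbed into $q_k$. The coefficients $w_k$ and $q_k$ reflect the sizes of the user's data and of its service profile. Costs that agree with this form up to constant factors, such as those simulated in [1], change approximation ratios only by a constant factor.

### B. Computation Model

Users are listed individually and numbers are rationals written in binary. Logarithms have base two unless indicated. Quasi-polynomial time means $2^{O((\log S)^a)}$ for input size $S$ and a constant $a$. Randomized ETH asserts that 3SAT on $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$.

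## IV. Construction of Hard Instances

### A. Problem Transformation

Call a CNF formula *admissible* if it has the following properties:

- Each clause has at most four literals, on distinct variables, and they are all positive or all negative.
- Each variable occurs in at most five clauses.
- The variable–clause incidence graph is connected.

**Lemma 1.** *For some $\eta>0$, it is NP-hard to distinguish satisfiable admissible formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.*

The proof is in Appendix A. Fix an admissible formula with $m$ clauses and an integer $t\ge2$.

### B. The Network

In the *clause graph*, two clauses are adjacent if they share a variable. Its degree is at most $16$, so a ball of radius $t$ contains at most $17^t$ clauses. Greedily choose colors $\chi(C)$ so that distinct clauses within distance $t$ have different colors. Use the colors $1,\dots,17^t$ for positive clauses and $17^t+1,\dots,2\cdot17^t$ for negative clauses.

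Create a *clause node* $C$ for each clause, and an *occurrence node* $(\xi,C)$ for each variable $\xi$ of $C$. Join $(\xi,C)$ to $C$ by a path of $t$ links, whose interior nodes we call *relays*. For each variable, list its occurrence nodes $i_1,i_2,\dots$ by increasing color and link consecutive ones. Positive occurrences thus precede negative ones. The *territory* of a variable consists of its occurrence nodes and the relays on their paths.

All of these nodes are MEC nodes of capacity $1$. The network is connected, has maximum degree at most four, and satisfies $m\le M\le5mt$. The hop distance between two clause nodes is at least $2t$ times their distance in the clause graph. In particular,
$$d(C,C')\ge 2t^2+2t\qquad\text{if }C\ne C'\text{ and }\chi(C)=\chi(C').\tag{1}$$

### C. The Users

Put $A=10t\cdot17^t$ and set all $q_k=0$. A *group* with integer *window* $[a,b]$ and *reach* $\Delta$ consists of $A^{2a}$ identical users at one access node. Their workloads sum to $A^{-2b}$, and their per-hop delays sum to $t^2/\Delta$. Informally, the group needs a node at distance less than $\Delta$ that hosts about $A^{2\ell}$ users, for some $\ell\in[a,b]$.

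For an occurrence node $i=(\xi,C)$, let $\theta_i=3\chi(C)$ if $C$ is positive, and $\theta_i=3\chi(C)-1$ if $C$ is negative. We create the following groups.

| Group | Access node | Window | Reach |
|---|---|---|---|
| Resident | Each clause node and each relay | $[0,0]$ | $1$ |
| Resident | Each occurrence node $i$ | $[\theta_i,\theta_i+1]$ | $1$ |
| Chain | $i_j$, for consecutive occurrences $i_j,i_{j+1}$ | $[\theta_{i_j}+1,\theta_{i_{j+1}}]$ | $t$ |
| Clause | Each clause node $C$ | $[3\chi(C),3\chi(C)]$ | $t^2$ |

The resident windows of $i_1,i_2,\dots$ are disjoint and increasing, so the chain windows are nonempty.

Let $Z=A^{28\cdot17^t}$. There are at most $10mt$ groups, and every window endpoint is at most $7\cdot17^t$. Hence, for an absolute constant $\kappa$,
$$N\le mZ,\qquad r\le Z,\qquad \log\log Z\le\kappa t.\tag{2}$$
The instance can be built in time polynomial in $m$ and $Z$.

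**Lemma 2.** *If the formula is satisfiable, some placement has $U\le50mt$. If every assignment violates at least $\eta m$ clauses, every placement has $U\ge\eta mt^2/28$.*

The proof is in Appendix B. The gap between the two cases is $\eta t/1400$.

## V. Tree-Based Service Placement Algorithm

### A. Reduction to a Tree

We first remove the migration term. Assume $w_k\ge q_k$, exchanging $(w_k,u_k)$ and $(q_k,o_k)$ if necessary. By the triangle inequality, the quantities
$$w_kd(u_k,i)+q_kd(o_k,i)\quad\text{and}\quad w_kd(u_k,i)+q_kd(o_k,u_k)$$
are each at most twice the other. The term $q_kd(o_k,u_k)$ is a nonnegative constant. At the cost of a factor four in the ratio, we may therefore take all $q_k=0$.

By [8], one can sample in polynomial time a rooted tree $T$ with the following properties. Its leaves are the MEC nodes, all at the same depth $O(\log M)$. Edges at the same level have equal length, and the lengths double toward the root. Its metric satisfies $d_T\ge d$ and $\mathbb E\,d_T(i,j)\le O(\log M)\,d(i,j)$.

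We push each MEC node one level further down, along a new edge of length zero. We write $i\in v$ if node $i$ is a leaf of the subtree of $v$, and $p(v)$ for the parent of $v$. Let $e_v$ be twice the length of the edge above $v$. Then $e_v=0$ at the leaves, and
$$d_T(i,j)=\sum_{v:\ i\in v,\ j\notin v}e_v.\tag{3}$$

Set $\lambda=1+\lceil\log M\rceil$ and
$$L_T(c)=\sum_kw_kd_T(u_k,c_k),\qquad \Phi(c)=\lambda D(c)+L_T(c),\qquad\Phi^*=\min_c\Phi(c).$$
Evaluating $\Phi$ at an optimum of $\mathcal P$ gives
$$\mathbb E\,\Phi^*\le O(\log M)\min_cU(c).\tag{4}$$
It therefore suffices to find a placement with $U=O(\Phi^*)$. We guess a power of two $\Gamma$ with $\Phi^*\le\Gamma<2\Phi^*$.

### B. Price Curves and Exit Sets

A *price curve* is a pointwise minimum $g(R)$ of one or more lines $\alpha R+\beta$. Here $\alpha$ and $\beta$ are powers of two, with negative exponents allowed, such that
$$\alpha\in\bigcup_i\,[\lambda/F_i,\ 2\lambda(N+1)/F_i],\qquad \beta\in[\Gamma/N,\ \Gamma].$$
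An *exit set* of a non-root vertex $v$ is any set of the form
$$X_v(g)=\{k:\ u_k\in v,\ w_ke_v\le g(R_k)\}.$$
Its members are the users allowed to leave the subtree of $v$. The only exit set of the root is $\emptyset$. The exit set of a leaf contains all users attached there.

### C. Capacity Plans

Let $\mathcal S_i$ be the set of integer powers of $\lambda$ in $[1/F_i,\lambda N/F_i]$, and let $\mathcal S=\bigcup_i\mathcal S_i$. We call these numbers *slowdowns*. They approximate the possible values of $N_i/F_i$.

Form $\hat T$ from $T$ by connecting each vertex to its children through a balanced binary tree of *auxiliary* vertices. The depth of $\hat T$ is $h=O(\lambda^2)$. The notation $p(v)$ continues to refer to $T$.

Put $\gamma=1+1/(2h+1)$, and let $J$ be the least integer with $\gamma^J\ge N$. A *profile* is a nondecreasing function $\mathcal S\to\{0,1,\gamma,\dots,\gamma^J\}$. Its value at $\sigma$ counts service slots of slowdown at most $\sigma$.

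**Definition 1.** A *plan* consists of:

- an exit set $X_v$ for each vertex of $T$, such that $k\in X_{p(v)}$ and $u_k\in v$ imply $k\in X_v$;
- a slowdown $\sigma_i\in\mathcal S_i$ for each node, and a promised slowdown $s_k\in\mathcal S$ for each user;
- an upward profile $x_v$ and a downward profile $z_v$ for each non-root vertex of $\hat T$, with $x_{\rm root}=0$.

The sets $Y_v=X_v\setminus X_{p(v)}$ partition the users. The following conditions must hold at every $\sigma\in\mathcal S$, where sums over $v'$ range over the children of $v$ in $\hat T$.

- **(C1)** At a leaf $i$: $x_i(\sigma)\le\gamma\,\sigma_iF_i\,\mathbf 1[\sigma\ge\sigma_i]$.
- **(C2)** At an auxiliary vertex: $x_v\le\gamma\sum x_{v'}$ and $\sum z_{v'}\le\gamma z_v$.
- **(C3)** At an internal vertex of $T$: $x_v+\sum z_{v'}\le\gamma\sum x_{v'}$.
- **(C4)** At a non-root vertex of $T$: $|\{k\in Y_v:s_k\le\sigma\}|\le z_v(\sigma)$.

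The *value* of the plan is $\sum_ve_v\sum_{k\in X_v}w_k+\sum_kR_ks_k$.

**Lemma 3.** *If $\Phi^*\le\Gamma<2\Phi^*$, some plan has value at most $21\Phi^*$.*

**Lemma 4.** *Every plan can be converted, by one bipartite flow computation, into a placement whose cost $U$ is at most four times the value of the plan.*

**Lemma 5.** *A minimum-value plan can be found, or the absence of a plan detected, in time polynomial in the input size and $\varphi$. The time is quasi-polynomial in the input size for every $\varphi$.*

The proofs are in Appendices C, D and E. Algorithm 1 combines the three lemmas.

> **Algorithm 1: Tree-Based Placement Search**
> 1. Remove the migration terms, sample $T$, and build $\hat T$.
> 2. Fix any placement $c'$.
> 3. For each power of two $\Gamma$ between $\lambda\sum_kR_k/\max_iF_i$ and $2\Phi(c')$, compute a minimum-value plan if one exists, and convert it into a placement.
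> 4. Return the cheapest placement found.

## VI. Performance Analysis

### A. Limits of Efficient Solvers

**Theorem 1.** *There is a constant $c_0>0$ such that the following statements hold for $\mathcal P$. They hold even with identical nodes, maximum degree four and no migration charges, provided that per-hop delays may be user-specific.*

*(a) For every sufficiently large constant $r_0$, a ratio of $c_0\log\log r_0$ is NP-hard on instances with $r\le r_0$.*

*(b) A ratio of $c_0\log\log N$ for all large $N$ is NP-hard.*

*(c) Assume randomized ETH, and let $N$ be unrestricted. No randomized polynomial-time algorithm has expected ratio at most $c_0\log M$ for all large $M$. No randomized quasi-polynomial-time algorithm has expected ratio $o(\log M)$.*

The proof is in Appendix F. Thus, unless P = NP, no deterministic polynomial-time solver makes $\mu$ an absolute constant. Part (c) also covers both schemes of [1], under any tuning, when they are stopped after polynomial time.

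### B. Approximation Ratio of Algorithm 1

**Theorem 2.** *Algorithm 1 has expected ratio $O(\log M)$ on every instance of $\mathcal P$. Its running time is polynomial in the input size and $\varphi$, and is always quasi-polynomial in the input size.*

*Proof.* The algorithm tries polynomially many values of $\Gamma$, one of which is correct. For that value, Lemmas 3 and 4 give $U\le84\Phi^*$. The ratio follows from (4), and the running time from Lemma 5. ∎

Under randomized ETH, the optimal ratio as a function of $M$ is therefore $\Theta(\log M)$. This holds for polynomial time when $\varphi$ is polynomially bounded, and for quasi-polynomial time with no condition on $\varphi$.

### C. Comparison with Best Response and with General Delays

Two elementary examples, in the spirit of [6] and [3], put the threshold in context.

*Best response has no ratio that depends only on $M$.* Take two unit-capacity nodes, $w_k=q_k=0$, and $N=2n$ users. One user has workload $1$ and the others have workload $n^{-2}$. Every equilibrium places $n$ users on each node, so it costs at least $n$. Isolating the heavy user costs less than $5$. Hence $\mu\ge N/10$.

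*Theorem 2 does not extend to arbitrary user-to-node delays unless P = NP.* Given an admissible formula, create a unit-capacity node for each variable. A negative clause becomes one user of workload $1$. A positive clause becomes $K$ users of workload $K^{-2}$. A user has delay $0$ to the variables of its clause and delay $K$ elsewhere.

A satisfying assignment gives a placement that separates the two kinds of users and costs at most $2m^2$. Conversely, a placement of cost below $K/4$ keeps all users on their own variables. Setting a variable to true exactly when it hosts at least $K/4$ users then satisfies every clause. Taking $K$ to be a large power of $m$ makes every ratio polynomial in $M$ NP-hard.

## VII. Conclusion

Equal CPU sharing among unequal workloads makes per-slot placement NP-hard to approximate within any constant, even with identical nodes and user-weighted hop distances. Under randomized ETH, the best quasi-polynomial-time ratio in terms of the network size is $\Theta(\log M)$, and polynomial time suffices for comparable capacities.

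We have not shown that the doubly logarithmic bounds in $N$ and $r$ are tight. Our lower bound also does not cover planar networks or a per-hop delay common to all users, both of which are close to the simulation setting of [1]. Constant ratios may be possible in those cases.

## Appendix A. Proof of Lemma 1

Feige [7] proves the following for some $\eta'>0$. Consider 3CNF formulas with three distinct variables per clause and five occurrences of each variable. It is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least an $\eta'$ fraction of the clauses.

Take such a formula with clauses $C_1,\dots,C_n$, and introduce new variables $y_j$ and $y_j'$. Replace $C_j$ by two clauses: its positive literals together with $y_j$, and its negative literals together with $\neg y_j$. For $j<n$, add the clause $y_j\vee y_{j+1}\vee y'_j$. The result is admissible and has at most $3n$ clauses.

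A satisfying assignment extends by making every $y'_j$ true, and making $y_j$ true exactly when no positive literal of $C_j$ is true. An assignment that violates $C_j$ violates one of its two replacements. So $\eta=\eta'/3$ works. ∎

## Appendix B. Proof of Lemma 2

**Satisfiable formulas.** Fix a satisfying assignment. Give each node a target $\ell_i$. The target is $0$ at clause nodes and relays. At an occurrence node it is $\theta_i$ if the variable is true, and $\theta_i+1$ otherwise.

Leave every resident group at its access node. Place the chain group of $i_j,i_{j+1}$ on $i_{j+1}$ if the variable is true, and on $i_j$ otherwise. Place each clause group on the occurrence node of one of its true literals.

Each node $i$ receives at most three groups, and all their windows contain $\ell_i$. Hence $N_i\le3A^{2\ell_i}$ and $W_i\le3A^{-2\ell_i}$, so $D\le9M\le45mt$. There are at most $4m$ chain groups and $m$ clause groups, and each has total communication delay at most $t$. Thus $U\le50mt$.

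**Formulas far from satisfiable.** Fix any placement. The *level* of a nonempty node $i$ is the integer $\ell$ with $A^{2\ell-1}\le N_i<A^{2\ell+1}$. Call a group *good* if the total latency of its users is below $t^2/4$, and *bad* otherwise.

*Step 1: a good group has a witness.* A *witness* is a node at distance less than $\Delta$ from the group's access node whose level lies in the window $[a,b]$.

We first check that at most $A/2$ nodes lie at distance less than $\Delta$. For a resident group there is one such node. For a chain group they all lie in one territory, which has at most $5t$ nodes. For the group of a clause $C$, let each clause own its clause node and the nodes on its paths, at most $5t$ in all. A node at distance less than $t^2$ from $C$ has an owner at distance less than $t^2+t$. That owner is within distance $t$ of $C$ in the clause graph. This leaves at most $5t\cdot17^t=A/2$ nodes.

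Fewer than a quarter of the users of a good group travel $\Delta$ or more hops. Otherwise their communication delay would be at least $t^2/4$. Also, fewer than a quarter use nodes of level above $b$. Otherwise their computing delay would be at least $\frac14A^{-2b}A^{2b+1}=A/4\ge t^2/4$.

So more than $A^{2a}/2$ of its users occupy nodes of level at most $b$ at distance less than $\Delta$. One of these nodes hosts at least $A^{2a-1}$ users, and it is a witness. In particular, a node whose resident group is good has its level in the resident window.

*Step 2: low levels propagate along a variable.* Call a variable *sound* if all its chain groups, and all resident groups in its territory, are good. Suppose that the occurrence node $i_j$ of a sound variable has level $\theta_{i_j}$.

The chain group of $i_j,i_{j+1}$ has a witness in the territory, with level in $[\theta_{i_j}+1,\theta_{i_{j+1}}]$. The relays and the nodes $i_1,\dots,i_j$ have smaller levels. The nodes after $i_{j+1}$ have larger levels. So the witness is $i_{j+1}$, and its level is $\theta_{i_{j+1}}$. By induction, every later occurrence node $i$ has level $\theta_i$.

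*Step 3: decoding.* Set a variable to true exactly when one of its positive occurrence nodes $i$ has level $\theta_i$. Let $B$ be the number of bad groups, and fix a witness for each good clause group. Discard a clause in any of the following cases.

1. Its group is bad. This discards at most $B$ clauses.
2. Its witness has a bad resident group. Two clauses with the same witness would have the same color and be at distance less than $2t^2$, contradicting (1). So this discards at most $B$ clauses.
3. It contains an unsound variable. Territories are disjoint, so there are at most $B$ unsound variables. This discards at most $5B$ clauses.

Let $C$ be a remaining clause, with witness $i$. The level $3\chi(C)$ lies in the resident window of $i$. Hence $i=(\xi,C')$ for some clause $C'$ with $\chi(C')=\chi(C)$. Since $d(C,C')<t^2+t$, inequality (1) gives $C'=C$.

If $C$ is positive, then $i$ has level $\theta_i$, so $\xi$ is true. If $C$ is negative, then $i$ has level $\theta_i+1$. All positive occurrences of $\xi$ precede $i$, so Step 2 shows that $\xi$ is false. In both cases $C$ is satisfied.

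It follows that $7B\ge\eta m$, and so $U\ge Bt^2/4\ge\eta mt^2/28$. ∎

## Appendix C. Proof of Lemma 3

Let $c$ minimize $\Phi$. Throughout this proof, $N_j$, $W_j$, $D$ and $L_T$ refer to $c$.

**Exit sets.** Round $\lambda(N_j+1)/F_j$ up to a power of two $\alpha_j$. Round $\max\{\lambda W_j/F_j,\ \Gamma/N\}$ up to a power of two $\beta_j$. These values lie in the permitted ranges, because $\lambda W_j/F_j\le\Phi^*\le\Gamma$. For each non-root vertex $v$, put
$$g_v(R)=\min_{j\in v}(\alpha_jR+\beta_j),\qquad X_v=X_v(g_v).$$
Toward the root, $e_v$ increases and $g_v$ does not increase. The nesting condition of Definition 1 follows.

We claim that
$$u_k\in v\ \text{ and }\ k\notin X_v\quad\Longrightarrow\quad c_k\in v.\tag{5}$$
This is trivial at the root. At any other vertex, suppose that $c_k\notin v$, and move $k$ to a node $j\in v$ attaining $g_v(R_k)$. The term $\lambda D$ rises by at most
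$$\lambda\big((N_j+1)R_k+W_j\big)/F_j\le g_v(R_k).$$
By (3), $L_T$ falls by at least $w_ke_v>g_v(R_k)$. This contradicts the choice of $c$, and proves (5).

Next fix a user $k$, let $i=c_k$, and sum $w_ke_v$ over the vertices with $k\in X_v$. Those not containing $i$ contribute at most $w_kd_T(u_k,i)$. Those containing $i$ satisfy $w_ke_v\le\alpha_iR_k+\beta_i$. Since the lengths grow geometrically, they contribute at most $2(\alpha_iR_k+\beta_i)$.

As $N_i\ge1$, we have $\alpha_i\le4\lambda N_i/F_i$ and $\beta_i\le2\lambda W_i/F_i+2\Gamma/N$. Summing over the users gives
$$\sum_ve_v\sum_{k\in X_v}w_k\le L_T+12\lambda D+4\Gamma.$$

**Slowdowns.** Round $\max\{N_i,1\}/F_i$ up to a power $\sigma_i$ of $\lambda$, and set $s_k=\sigma_{c_k}$. Then $\sum_kR_ks_k\le\lambda D$. The total value is at most $13\Phi^*+4\Gamma\le21\Phi^*$.

**Profiles.** If $k\in Y_v$, then $c_k\in p(v)$ by (5). Give $k$ the route in $\hat T$ that climbs from $c_k$ to $p(v)$ and then descends to $v$. For each vertex $v$ of $\hat T$, let $x_v^*(\sigma)$ and $z_v^*(\sigma)$ count the routes with $s_k\le\sigma$ that cross the edge above $v$ upward and downward, respectively.

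Routes turn and end only at vertices of $T$, and a descending route ends at the first such vertex it reaches. Also $N_i\le\sigma_iF_i$. So these counts satisfy (C1)–(C4) with $1$ in place of $\gamma$.

Round every count up to the next permitted profile value. Each count grows by a factor of at most $\gamma$, so the rounded profiles satisfy (C1)–(C4). ∎

## Appendix D. Proof of Lemma 4

Give node $i$ a divisible stock of $\gamma^{2h+1}\sigma_iF_i\le3\sigma_iF_i$ slots, each of slowdown $\sigma_i$. A stock *covers* a function $f$ on $\mathcal S$ if, for every $\sigma$, it contains at least $f(\sigma)$ slots of slowdown at most $\sigma$.

A stock that covers a sum of nonnegative nondecreasing functions can be split into parts that cover the summands. To do so, scan $\sigma$ upward and give each summand its increment from the unused slots of slowdown at most $\sigma$. The total handed out through $\sigma$ equals the sum at $\sigma$, so enough slots are available.

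Let $\delta(v)\le h$ be the depth of $v$ in $\hat T$. We distribute the slots so that each non-root vertex $v$ sends upward a stock covering $\gamma^{h+\delta(v)}x_v$, and receives from above a stock covering $\gamma^{h-\delta(v)}z_v$.

- At a leaf, the upward requirement follows from (C1).
- An auxiliary vertex forwards the upward stocks of its children, and splits its downward stock between them. Both requirements follow from (C2).
- An internal vertex $v$ of $T$ pools the upward stocks of its children. By (C3), the pool covers $\gamma^{h+\delta(v)}(x_v+\sum z_{v'})$. It splits into the upward stock of $v$ and the downward stocks of the children.

The downward stock reaching a vertex $v$ of $T$ consists of slots of nodes in $p(v)$, and it covers $z_v$. By (C4) it covers $\sum_{k\in Y_v}\mathbf 1[\sigma\ge s_k]$. One more split therefore assigns each $k\in Y_v$ fractionally to nodes $i\in p(v)$ with $\sigma_i\le s_k$. Node $i$ receives at most $3\sigma_iF_i$ users in total.

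By integrality of bipartite flows, there is an integral assignment $c$ with the same eligibility rule and
$$N_i\le\lceil3\sigma_iF_i\rceil\le4\sigma_iF_i,$$
where we used $\sigma_iF_i\ge1$. One flow computation finds it.

User $k$ then has computing delay at most $4R_ks_k$. By (3) and the nesting condition,
$$d(u_k,c_k)\le d_T(u_k,c_k)\le\sum_{v:\,k\in X_v}e_v.$$
Multiplying by $w_k$ and summing both delays over the users proves the lemma. ∎

## Appendix E. Proof of Lemma 5

**Number of exit sets.** Let $n_1$ and $n_2$ be the numbers of permitted slopes and intercepts. Then $n_2\le1+\log N$, and $n_1$ is both $O(\log(2N\varphi))$ and $O(M\log 2N)$.

A price curve is determined by its coordinatewise minimal pairs $(\alpha,\beta)$. These pairs match a set of slopes with a set of intercepts in opposite orders. So there are at most $\min\{2^{n_1+n_2},(n_1+1)^{n_2}\}$ curves. The first bound is polynomial in $N$ and $\varphi$, and the second is quasi-polynomial.

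**Number of profiles.** Let $P=\lceil\log_\lambda(2N\varphi)\rceil+2$, so that $|\mathcal S|\le P$. We have $J+1=O(\lambda^2\log 2N)=O(\lambda^3P)$. The number of profiles is therefore at most
$$\binom{P+J+1}{P}\le\Big(e\big(1+\tfrac{J+1}{P}\big)\Big)^{P}=\lambda^{O(P)}=(\lambda N\varphi)^{O(1)}.$$
It is also at most $(|\mathcal S|+1)^{J+1}$. This is quasi-polynomial, since $|\mathcal S|\le M(2+\log N)$.

**Dynamic program.** For each non-root vertex $v$ of $\hat T$, keep a table indexed by $(x_v,z_v,X)$. Here $X$ is an exit set of the nearest proper ancestor of $v$ that belongs to $T$.

Charge each non-root vertex $y$ of $T$ the amount
$$e_y\sum_{k\in X_y}w_k+\sum_{k\in Y_y}R_ks_k.$$
These charges sum to the value of the plan. A table entry is the least total charge in the subtree of $v$, subject to its index and to the conditions of Definition 1 in that subtree. It is infinite if no feasible choice exists. The index contains all the data shared between the subtree and the rest of the plan.

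At an auxiliary vertex, minimize over child entries that have the same $X$ and satisfy (C2).

At a vertex $v$ of $T$, enumerate the exit sets $X_v$ that satisfy the nesting condition with $X$. If $v$ is a leaf, enumerate its slowdown and check (C1). Otherwise, minimize over child entries that are indexed by $X_v$ and satisfy (C3).

It remains to choose the promises for $Y_v=X_v\setminus X$. Condition (C4) says exactly that the $j$th smallest promise $s$ satisfies $z_v(s)\ge j$, for every $j$. It is therefore optimal to give the $j$th heaviest user the smallest such $s$. The choice is infeasible if no such $s$ exists.

At the root, apply (C3) with $x_{\rm root}=0$ and $X_{\rm root}=\emptyset$. Every entry enumerates a constant number of profiles and exit sets, which gives both time bounds. ∎

## Appendix F. Proof of Theorem 1

Apply the construction of Section IV to the formulas of Lemma 1. We may assume that $m$ is large, since formulas of bounded size can be solved directly. By Lemma 2, the gap is $G=\eta t/1400$.

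**(a)** Take $t=\lfloor(\log\log r_0)/\kappa\rfloor$. By (2), $r\le Z\le r_0$. The reduction is polynomial and $G=\Omega(\log\log r_0)$.

**(b)** Take $t=\lfloor(\log\log m)/\kappa\rfloor$. By (2), $Z\le m$, and so $m\le N\le m^2$. The reduction is polynomial and $G=\Omega(\log\log N)$.

**(c)** The reduction behind Lemma 1 maps a 3SAT instance with $n$ variables to a formula with $m\le n^{b}$ clauses, for an absolute constant $b$. Consider an algorithm with running time $2^{O((\log S)^a)}$, where $a\ge1$. Polynomial time is the case $a=1$.

Put $\varepsilon=1/(2ab)$ and $t=\lfloor(\varepsilon/\kappa)\log m\rfloor$. Then $\log Z\le m^{\varepsilon}$, so $\log S=O(m^\varepsilon)$. Building the instance and running the algorithm takes time $2^{O(m^{a\varepsilon})}\le2^{O(\sqrt n)}$. Since $m\le M\le m^2$, we have $G\ge(c_1/a)\log M$ for an absolute constant $c_1>0$.

Suppose that the expected ratio is at most $(c_1/2a)\log M$ for all large $M$. Accept the formula if the returned placement costs less than $\eta mt^2/28$. An unsatisfiable 3SAT instance is never accepted. For a satisfiable one, the expected cost is at most $(G/2)\cdot50mt$, which is half the threshold. By Markov's inequality, it is accepted with probability at least $1/2$. Repeating the test contradicts randomized ETH, which proves both claims in (c). ∎

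## References

[1] T. Ouyang, Z. Zhou, and X. Chen, "Follow me at the edge: Mobility-aware dynamic service placement for mobile edge computing," *IEEE J. Sel. Areas Commun.*, 2018. arXiv:1809.05239.

[2] L. Blumrosen and S. Dobzinski, "Welfare maximization in congestion games," in *Proc. ACM EC*, 2006.

[3] D. Chakrabarty, A. Mehta, V. Nagarajan, and V. Vazirani, "Fairness and optimality in congestion games," in *Proc. ACM EC*, 2005.

[4] E. Bortnikov, S. Khuller, J. Li, Y. Mansour, and J. Naor, "The load-distance balancing problem," *Networks*, vol. 59, 2012.

[5] P. Berenbrink, L. A. Goldberg, P. Goldberg, and R. Martin, "Utilitarian resource assignment," arXiv:cs/0410018, 2004.

[6] H. Li and M. Ma, "The fixed server locality gap of count load assignment games," arXiv:2609.12572, 2026.

[7] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

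[9] Y. Bartal, M. Charikar, and D. Raz, "Approximating min-sum k-clustering in metric spaces," in *Proc. ACM STOC*, 2001.

[10] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar, "Approximation algorithms for min-sum k-clustering and balanced k-median," in *Proc. ICALP*, 2015.
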